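\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Act}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title{Approximate Cost-Bounded Model Checking\\ in Nearly Linear Time\\ via Automata with Complex Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
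\maketitle

\begin{abstract}
A basic task of quantitative model checking is to find, for every state of a
Markov chain, the probability of reaching a goal within given bounds on time and
cost. The standard algorithms multiply the size of the model by the numerical
values of the bounds. We show that this factor can be avoided if an additive
error $\eps$ is accepted. For a chain of size $m$ with a fixed number of integer
costs of either sign, and a finite step bound, a randomized algorithm
approximates the joint distribution function of steps and costs at all states
with $m\eps^{-2}$ arithmetic operations, up to polylogarithmic factors. The costs
and the step bound enter only through their logarithms. A corresponding result
holds for continuous time chains with integer reward rates. Both rest on a new
algorithm for weighted automata over the complex numbers. It solves every complex
linear system that is strictly diagonally dominant by rows with a nearly linear
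expected number of operations, with polylogarithmic dependence on the accuracy
and on the margin of dominance. Such bounds were known for real systems and for
Hermitian systems.
\end{abstract}

\section{Introduction}

Requirements on a probabilistic system usually mention resources. A job should be
finished with high probability, before a deadline and within an energy budget.
The logic PCTL \cite{HaJo94} expresses deadlines, and its extensions PRCTL
\cite{AnHK03} and CSRL \cite{BHHK00} add bounds on accumulated costs in discrete
and continuous time. Since formulas can be nested, a model checker has to evaluate
such a requirement at all states of the model.

This is expensive when the bounds are large. The usual method runs through all
values of the accumulated costs, so that a model of size $m$ and a single budget
$B$ require about $mB$ operations \cite{AnHK03,HJKQ18}. The effort of
uniformization for continuous time models with rewards grows polynomially with
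the product of the time bound and the largest rate \cite{Seri00}. Simulating $t$
steps from each of $n$ states takes about $nt/\eps^2$ operations for an additive
error $\eps$. Transform methods \cite{AbWh92,HaKn02} need the solution of a
complex linear system at each evaluation point, which is obtained by elimination
or by an iteration whose speed depends on the model. The exact problem with
binary costs is PP-hard \cite{HaKi15}.

Buchholz and Kemper \cite{BuKe03} proposed to treat the different kinds of
quantitative models uniformly, as automata with weights from a semiring, and
defined the logic CTL\$ for them. Their algorithm for an until formula with step
bound $t$ performs $t$ matrix-vector products. Without a step bound it needs the
closure $\sum_k P^k$ of a weight matrix $P$, and this one operation is left to be
supplied for each semiring. Their last example combines probabilities with costs
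and retains the mean of the costs. The semiring view suggests how to retain the
whole distribution. Cost distributions form a semiring, and every Fourier
coefficient is a homomorphism from this semiring to the complex numbers. The
question is then how fast the closure can be applied over $\C$.

In this paper we show that a nearly linear number of operations suffices. More
precisely, suppose that the moduli of the entries of $P$ form a substochastic
matrix whose expected absorption times are at most $\tau$. Then $\sum_kP^kb$ can
be computed to error $\eps\|b\|_\infty$ with an expected number of
$m\log^{O(1)}(n\tau/\eps)$ arithmetic operations (Theorem~\ref{th:closure}). From
about $\eps^{-2}$ such solutions we obtain, with additive error $\eps$, the
probabilities of a cost-bounded until formula for all states, all cost intervals
and all step bounds up to a finite $t$ (Theorem~\ref{th:until}). The number of
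cost components is fixed. Costs may be negative, and the effort is
polylogarithmic in $t$ and in their size. Nothing is assumed about the structure
or the mixing time of the chain, and the cost bounds are not relaxed.

The closest earlier results concern linear systems. Cohen et al.\
\cite{CKP16,CKP17,CKK18} solve real diagonally dominant systems in nearly linear
time, without assuming symmetry. Kyng et al.\ \cite{KLPSS16} do so for complex
systems, and even block systems, that are Hermitian. The approximations of
\cite{AKMPSV20,APPSV23} remain valid when a random walk matrix is multiplied by
one complex number of modulus one. Costs lead to non-Hermitian matrices in which
every transition has its own phase, and to our knowledge no nearly linear
algorithm was known for these. We keep the outline of \cite{CKK18,PeSo22}, which
alternates between removing transitions and eliminating states. The main new step
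is the removal of transitions in the presence of phases. Sampling then makes an
error of first order in the phases, where only an error of second order can be
tolerated. We show that on an expander the excess is carried by a single complex
number, and that multiplying all sampled weights by a common factor removes it.

Sections~\ref{sec:automata} and~\ref{sec:logic} introduce the automata and the
logic. Section~\ref{sec:closure} contains the algorithm for complex weights, and
Section~\ref{sec:checking} derives the model checking algorithm from it.
Section~\ref{sec:examples} treats some specific kinds of costs, including rewards
in continuous time.

\section{Weighted Automata with Costs}
\label{sec:automata}

We use the probabilistic automata of \cite{BuKe03}, with initial and final weights
omitted, and attach costs to the labels. These automata are labeled Markov chains
and contain no nondeterministic choice.

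\begin{definition}
A \emph{probabilistic automaton with costs} consists of a set $\St$ of $n\ge2$
states, a finite alphabet $\Act$, a function
$T:\St\times\Act\times\St\to[0,1]$ with $\sum_{a,y}T(x,a,y)\le1$ for all $x$, and a
cost function $c:\Act\to\{-W,\dots,W\}^d$, where $W\ge1$. Its \emph{size} $m$ is
$n$ plus the number of triples with $T(x,a,y)>0$.
\end{definition}

A path $\pi=x_0a_1x_1\dots a_kx_k$ has length $|\pi|=k$, probability
$\pr(\pi)=\prod_jT(x_{j-1},a_j,x_j)$ and cost $c(\pi)=\sum_jc(a_j)$. The dimension
$d$ is a constant throughout.

This is a weighted automaton over the semiring of finitely supported nonnegative
measures on $\Z^d$, with convolution as multiplication. The weight of a transition
is the mass $T(x,a,y)$ placed at the point $c(a)$. If $\chi$ is a homomorphism
from $\Z^d$ to the unit circle, then $\mu\mapsto\sum_z\mu(z)\chi(z)$ is a semiring
homomorphism to $\C$. It yields an automaton with the complex weights
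$T(x,a,y)\chi(c(a))$.

As in \cite{CKK18}, we assume exact arithmetic and count operations. An operation
is an arithmetic operation, a comparison, a square root, an exponential, or the
drawing of a uniform number from $[0,1]$. The notation $\Ot(f)$ stands for
$f\Lambda^{O(1)}$, where the logarithmic parameter $\Lambda$ is specified in each
context. Accuracies and failure probabilities are at most $1/2$. By $\|\cdot\|$ we
denote the Euclidean norm and its operator norm, and $\|P\|_\infty$ is the largest
sum of moduli in a row of $P$.

\section{Valued Computational Tree Logic with Cost Bounds}
\label{sec:logic}

We consider the part of CTL\$ with finite step bounds and without the operator
$AU$, and we add a cost constraint to the until operator. A \emph{box} is a
product of $d$ intervals, each of which may be unbounded or a single point.

\begin{definition}
Formulas are built from atomic propositions by $\neg\Phi$, $\Phi_1\vee\Phi_2$,
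$[a]_{\bowtie p}.\Phi$ and $\Phi_1\,U^{t,I}_{\bowtie p}\,\Phi_2$. Here $a\in\Act$,
$p\in[0,1]$, ${\bowtie}\in\{<,\le,=,\ge,>\}$, $t$ is a nonnegative integer and $I$
is a box.
\end{definition}

The formula $[a]_{\bowtie p}.\Phi$ compares $\sum_{y\models\Phi}T(x,a,y)$ with $p$.
For the until operator, call a path \emph{successful} if its last state satisfies
$\Phi_2$ and all its other states satisfy $\Phi_1\wedge\neg\Phi_2$. Let $\Pi_x$ be
the set of successful paths from $x$. No such path extends another, so their
probabilities sum to at most one. We put
\[
w(x,t,I)=\sum\{\pr(\pi):\ \pi\in\Pi_x,\ |\pi|\le t,\ c(\pi)\in I\},
\]
and the formula holds in $x$ if $w(x,t,I)\bowtie p$. The choice $I=\Z^d$ removes
the cost constraint.

An approximate algorithm cannot decide a comparison when the two sides are almost
equal. We therefore use the following notion of correctness.

\begin{definition}
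An \emph{$\eps$-labeling} for a formula assigns a set of states to each
subformula. Each set is obtained from the sets of the immediate subformulas by the
rules above, except that each value $w(x,t,I)$ may be changed by at most $\eps$
before it is compared with $p$.
\end{definition}

Suppose that, under the exact semantics, every value $w(x,t,I)$ of every until
subformula differs from its threshold by more than $\eps$. By induction over the
formula, every $\eps$-labeling is then the exact labeling.

\section{The Closure of Automata with Complex Weights}
\label{sec:closure}

We first solve systems that are dominant by rows and by columns. The general case
is reduced to this one in Section~\ref{sec:scaling}.

\subsection{Dominant matrices}

For $A\in\C^{V\times V}$, let $\row(x)$ and $\col(x)$ be the sums of the moduli of
the off-diagonal entries in row $x$ and column $x$. Let $\sigma(A)$ be the sum of
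the moduli of all entries.

\begin{definition}
$A$ is \emph{dominant} if $\re A(x,x)\ge1+\max(\row(x),\col(x))$ for all $x\in V$.
\end{definition}

We regard a nonzero off-diagonal entry as an edge $e=(x,y)$ and write
$A(x,y)=-w_eg_e$, with a \emph{mass} $w_e>0$ and a \emph{phase} $g_e$ of modulus
one. Put $\nabla_eu=u(x)-g_eu(y)$, $H_A=(A+A^*)/2$ and $H_A(u)=u^*H_Au$. Expanding
the squares gives
\begin{equation}\label{eq:energy}
2H_A(u)=\sum_ew_e|\nabla_eu|^2+\sum_x\bigl(2\re A(x,x)-\row(x)-\col(x)\bigr)|u(x)|^2 .
\end{equation}
In particular, $H_A(u)\ge\|u\|^2$ if $A$ is dominant. When $H_A$ is positive
definite we follow \cite{CKP17} and write $B\approx_\delta A$ if
\[
|u^*(B-A)v|\le\delta\sqrt{H_A(u)H_A(v)}\qquad\text{for all }u,v .
\]
This implies $(1-\delta)H_A(u)\le H_B(u)\le(1+\delta)H_A(u)$.

We use three known results. An undirected graph is a \emph{$\kappa$-expander},
with $\kappa\ge1$, if it has no isolated vertices and every complex function $u$
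on its vertices satisfies
\begin{equation}\label{eq:poincare}
\Var(u):=\sum_z\deg(z)\,|u(z)-u^\circ|^2\ \le\ \kappa\sum_{\{x,y\}\in E}|u(x)-u(y)|^2 .
\end{equation}
Here $u^\circ$ is the mean of $u$ weighted by the degrees.

\begin{enumerate}
\item[(F1)] Given a graph with $k$ edges and a parameter $\phi$, one can partition
its vertices in time $O(k\log^4k/\phi)$ so that, with probability
$1-k^{-\Omega(1)}$, each part induces a graph of conductance at least $\phi$ and
$O(\phi k\log^3k)$ edges join different parts \cite{SaWa19}.
\item[(F2)] A connected graph with at least one edge and conductance at least
$\phi$ is a $(2/\phi^2)$-expander. This is Cheeger's inequality \cite{Chun97}.
\item[(F3)] Let $X_1,\dots,X_K$ be independent complex $n_1\times n_2$ matrices
with mean zero and norm at most $R$. Their average has norm at least $\theta$ with
probability at most $(n_1+n_2)\exp(-K\theta^2/(8R^2))$. This is
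\cite[Theorem 1.3]{Trop12}, applied to the Hermitian dilations.
\end{enumerate}

In the next two subsections, $\Lambda\ge2$ is a number such that the given
dominant matrix has at most $2^\Lambda$ rows and $\sigma(A)\le2^\Lambda$. The
parameters $\kappa$ and $1/\delta$ are at most $\Lambda^{O(1)}$, and
$\delta\le1/2$. In failure probabilities, $c_0$ is a constant that can be chosen
as large as desired.

\subsection{Removing transitions}

We begin with a single simple bipartite $\kappa$-expander with sides $X,Y$, edge
set $E$ and $\nu\le2^{\Lambda+1}$ vertices. Each edge $e=(x,y)\in X\times Y$ has
mass one and a phase $g_e$. For a function $u$ on the vertices let
$\En(u)=\sum_e|\nabla_eu|^2$. We shall often use
\begin{equation}\label{eq:crude}
\En(u)\le2\En(v)+4\sum_z\deg(z)|u(z)-v(z)|^2 .
\end{equation}
The aim is to replace the numbers $g_e$ by weights $b_e$, most of them zero, so
that $\sum_e(b_e-g_e)\overline{u(x)}v(y)$ is small compared with
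$\sqrt{\En(u)\En(v)}$.

\begin{example}
Let half of the phases be $e^{i\psi}$ and the other half $e^{-i\psi}$, where
$\psi$ is tiny. Then $\En(\one)\approx|E|\psi^2$. Suppose that a sample preserves
all degrees, but shifts a fraction $\theta$ of the mass from one half to the
other. For $u=v=\one$ its error is about $2\theta|E|\psi$. This is far too large,
because $\psi$ may be much smaller than any sampling error $\theta$ that we can
afford.
\end{example}

We still start from a sample that preserves degrees. Halving along even cycles was
used for this purpose in \cite{CGPSSW18}.

\begin{lemma}\label{le:sample}
With $O(|E|)$ operations one can draw a vector $s\ge0$ on $E$ such that $\Ex s_e=1$
for all $e$, $\sum_{e\ni z}s_e=\deg(z)$ for all $z$, and at most
$\nu(1+\log_2|E|)$ entries are nonzero.
\end{lemma}

\begin{proof}
The construction works for every bipartite graph. If $|E|\le\nu$, take $s=\one$.
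Otherwise, process a spanning forest from the leaves upwards to find a subforest
$E_0$ whose removal makes all degrees even. Color Euler tours of the remaining
components alternately. The tours have even length, so each of the two color
classes has half of the remaining degree at every vertex. Choose one class
uniformly, draw $s'$ for it recursively, and return the indicator vector of $E_0$
plus $2s'$. The claims follow by induction, since the number of edges is at least
halved.
\end{proof}

A \emph{gauge} is a function $\gamma$ from the vertices to the unit circle. Let
$f_*$ be the minimum of $\En(\gamma)$ over all gauges. Changing to the gauge
$\gamma$ means replacing $g_e$ by $\overline{\gamma(x)}g_e\gamma(y)$ and every
function $u$ by $\overline\gamma u$. This leaves $\En(u)$, $f_*$ and the products
$g_e\overline{u(x)}v(y)$ unchanged, and it turns $\gamma$ into $\one$. The next
two lemmas are related to the Cheeger inequality of Bandeira, Singer and Spielman
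\cite{BaSS13}, from which we take the idea of rounding a vector to its phases.

\begin{lemma}\label{le:gauge}
With $\Ot(|E|)$ operations one can find a gauge that satisfies
$\En(\gamma)\le\alpha f_*$ with probability at least $1-2^{-c_0\Lambda}$, where
$1\le\alpha\le\Lambda^{O(1)}$.
\end{lemma}

\begin{proof}
Consider the lazy random walk on the graph, with stationary distribution
$\mu(z)=\deg(z)/(2|E|)$. A step along $e$ has phase $g_e$ from $X$ to $Y$ and
$\overline{g_e}$ in the other direction. A lazy step has phase $1$. Let
$L=\lceil2\kappa\ln(4|E|)\rceil$ and let $p(z,r)$ be the $L$-step transition
probability. By (\ref{eq:poincare}) the spectral gap is at least $1/(2\kappa)$.
Hence $|p(z,r)/\mu(r)-1|\le2|E|e^{-L/(2\kappa)}\le1/2$.

Let $G$ be the product of the phases along an $L$-step walk, and let $h(z,r)$ be
the mean of $G$ given that the walk leads from $z$ to $r$. Draw $r$ from $\mu$.
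The vector $(p(z,r)h(z,r))_z$ is obtained by $L$ matrix-vector products. Let
$\gamma(z)$ be the phase of its entry at $z$, chosen arbitrarily if the entry is
zero.

A change of gauge transforms this vector like any other function, up to a constant
factor of modulus one. For the analysis we may thus assume $\En(\one)=f_*$. Since
$\gamma(z)$ is a point of the unit circle closest to $h(z,r)$, we have
$|\gamma(z)-1|\le2|h(z,r)-1|$. Jensen's inequality and $\mu(r)\le2p(z,r)$ give
\[
\Ex_r\sum_z\mu(z)|\gamma(z)-1|^2\le8\,\Ex|G-1|^2\le8L^2\frac{f_*}{2|E|},
\]
where the middle expectation refers to the stationary walk. The last step holds
because $|G-1|$ is at most the sum of $|g-1|$ over the $L$ steps, and each step
uses a uniform edge with probability $1/2$. Now (\ref{eq:crude}) with $v=\one$
yields $\Ex\,\En(\gamma)\le34L^2f_*$. So $\alpha=68L^2$ is achieved with
probability at least $1/2$. We keep the best of $O(\Lambda)$ trials.
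\end{proof}

\begin{lemma}\label{le:coercive}
Suppose that $f:=\sum_e|1-g_e|^2\le\alpha f_*$ with $\alpha\ge1$. Then every $u$
satisfies
\[
\Var(u)+f|u^\circ|^2\le39\alpha\kappa^2\En(u).
\]
\end{lemma}

\begin{proof}
Let $a$ be the weighted mean of $|u|$, so that $a\ge|u^\circ|$. Since
$\bigl||u(x)|-|u(y)|\bigr|\le|\nabla_eu|$, inequality (\ref{eq:poincare}) gives
$\Var(|u|)\le\kappa\En(u)$. Write $u=|u|\gamma$ with a gauge $\gamma$. By
(\ref{eq:crude}),
\[
a^2f_*\le\En(a\gamma)\le2\En(u)+4\Var(|u|)\le6\kappa\En(u).
\]
Thus $f|u^\circ|^2\le fa^2\le6\alpha\kappa\En(u)$. Furthermore,
\[
|u(x)-u(y)|\le|\nabla_eu|+a|1-g_e|+2\bigl||u(y)|-a\bigr| .
\]
The sum of the squares over all edges is at most
$3(\En(u)+fa^2+4\kappa\En(u))\le33\alpha\kappa\En(u)$. A second application of
(\ref{eq:poincare}) gives $\Var(u)\le33\alpha\kappa^2\En(u)$.
\end{proof}

\begin{lemma}\label{le:piece}
With $\Ot(|E|)$ operations one can compute complex weights $b_e$, of which
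$\Ot(\nu)$ are nonzero, such that with probability at least $1-2^{-c_0\Lambda}$ we
have $\sum_{e\ni z}|b_e|\le\deg(z)$ for all $z$ and
\[
\Bigl|\sum_{e=(x,y)}(b_e-g_e)\overline{u(x)}v(y)\Bigr|\le\delta\sqrt{\En(u)\En(v)}
\qquad\text{for all }u,v.
\]
\end{lemma}

\begin{proof}
We work in the gauge of Lemma~\ref{le:gauge} and transform the weights back at the
end. Let $f$ be as in Lemma~\ref{le:coercive}, and put $\lambda=f/|E|$ and
$\theta=\delta/(234\alpha\kappa^2)$.

\emph{Sampling.} Let $s$ be the average of $K$ independent vectors from
Lemma~\ref{le:sample}. Let $\Delta$ be the $X\times Y$ matrix with entries
$(s_e-1)g_e$, and let $D_X,D_Y$ be the diagonal matrices of degrees. We want
\begin{enumerate}
\item[(a)] $\|D_X^{-1/2}\Delta D_Y^{-1/2}\|\le\theta$,
\item[(b)] $\|D_X^{-1/2}\Delta\one\|^2+\|D_Y^{-1/2}\Delta^T\one\|^2\le\theta^2f$,
\item[(c)] $\sum_es_e|1-g_e|^2\le(1+\theta)f$.
\end{enumerate}
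As degrees are preserved, $(\Delta\one)(x)=\sum_{e\ni x}(s_e-1)(g_e-1)$. For a
single sample $s'$, the Cauchy--Schwarz inequality gives
\[
\Ex\Bigl|\sum_{e\ni x}s'_e(g_e-1)\Bigr|^2\le\deg(x)\sum_{e\ni x}|g_e-1|^2 .
\]
The same holds on $Y$, so the left side of (b) has mean at most $2f/K$. By
Markov's inequality, (b) fails with probability at most $2/(K\theta^2)$, and (c)
holds with probability at least $\theta/2$. For $K\ge8/\theta^3$ both hold with
probability at least $\theta/4$. If $f=0$, they always hold.

Conditions (b) and (c) can be tested directly. We make $O(\Lambda/\theta)$ trials
and keep one that passes. For every $s'\ge0$ with the correct degrees, the matrix
with entries $s'_eg_e$, normalized as in (a), has norm at most one by the
Cauchy--Schwarz inequality. Hence (F3) applies with $R=2$. For a suitable
$K=\Lambda^{O(1)}$, except with the permitted probability, some trial passes and
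(a) holds in all trials.

\emph{Correction.} Let $G=|E|^{-1}\sum_eg_e$ and $G_s=|E|^{-1}\sum_es_eg_e$. We use
$|1-g_e|^2=2-2\re g_e$, condition (c), the Cauchy--Schwarz inequality and (b) to
obtain
\[
\re G=1-\tfrac\lambda2,\quad \re(G-G_s)\le\tfrac{\theta\lambda}2,\quad
|1-G|\le\sqrt\lambda,\quad|G-G_s|\le\theta\sqrt\lambda .
\]
We claim that there is a number $\zeta$ with
\begin{equation}\label{eq:zeta}
|\zeta|\le1,\qquad|\zeta-1|\le2\theta\min(1,\sqrt\lambda),\qquad|\zeta G_s-G|\le3\theta\lambda .
\end{equation}
If $\lambda\ge1/2$, take $\zeta=1$. Otherwise $|G_s|\ge\re G_s\ge1/2$, and we let
$\zeta$ be the point of the closed unit disc nearest to $G/G_s$. The projection
onto the disc fixes $1$ and does not increase distances, which proves the second
inequality. If $|G|\le|G_s|$, then $\zeta G_s=G$. If not, then $|G|+|G_s|\ge1$ and
\begin{align*}
|\zeta G_s-G|=|G|-|G_s|&\le|G|^2-|G_s|^2\le2\re\bigl(\overline G(G-G_s)\bigr)\\
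&\le2\re(G-G_s)+2|1-G|\,|G-G_s|\le3\theta\lambda .
\end{align*}
This proves (\ref{eq:zeta}). We set $b_e=\zeta s_eg_e$. The degree condition and
the bound on the number of nonzero weights are immediate.

\emph{Error.} The matrix $\Delta'$ with entries $b_e-g_e$ is $\Delta$ plus
$\zeta-1$ times a matrix of normalized norm at most one. Since
$\|D_X^{1/2}\one\|=\|D_Y^{1/2}\one\|=\sqrt{|E|}$, conditions (a), (b) and
(\ref{eq:zeta}) give
\begin{gather*}
\|D_X^{-1/2}\Delta'D_Y^{-1/2}\|\le3\theta,\qquad|\one^T\Delta'\one|\le3\theta f,\\
\|D_X^{-1/2}\Delta'\one\|\le3\theta\sqrt f,\qquad\|D_Y^{-1/2}\Delta'^T\one\|\le3\theta\sqrt f .
\end{gather*}
Split $u$ into $u^\circ\one$ and $u-u^\circ\one$, and split $v$ likewise. The four
resulting terms of the error add up to at most
\[
3\theta\bigl(\sqrt{\Var(u)}+\sqrt f|u^\circ|\bigr)\bigl(\sqrt{\Var(v)}+\sqrt f|v^\circ|\bigr).
\]
By Lemma~\ref{le:coercive}, this is at most
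$234\theta\alpha\kappa^2\sqrt{\En(u)\En(v)}$.
\end{proof}

\begin{theorem}\label{th:sparse}
Let $A\in\C^{V\times V}$ be dominant with $m$ nonzero entries. With $\Ot(m)$
operations and failure probability at most $\Lambda^{-c_0}$, one can compute a
dominant matrix $B\approx_\delta A$ with $\Ot(|V|)$ nonzero entries and
$\sigma(B)\le\sigma(A)$.
\end{theorem}

\begin{proof}
Round all masses down to multiples of $\omega=\delta/(2|V|)$. This changes $A$ by
a matrix of norm at most $\delta/2$. Write the rounded masses as $\omega$ times
binary numbers, which have $O(\Lambda)$ digits. For each position $j$, the edges
with digit $1$ form a simple bipartite graph between two copies of $V$. Each of
these edges has mass $\omega2^j$ and keeps its phase.

Apply (F1) to this graph, with $1/\phi=O(\Lambda^3)$ chosen so that at most half of
the edges join different parts. Repeat on those edges until at most
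$\Lambda^{c_1}$ edges remain, and leave these as they are. There are
$O(\Lambda^2)$ calls in total. For a large constant $c_1$ they all succeed with
the required probability. By (F2), the other edges are partitioned into bipartite
$\kappa$-expanders with $\kappa=O(\Lambda^6)$, which have $O(\Lambda^2|V|)$
vertices in total.

Apply Lemma~\ref{le:piece} with $\delta/4$ to each expander, and keep the diagonal
of $A$. No sum of moduli in a row or column increases, so the resulting matrix $B$
is dominant and $\sigma(B)\le\sigma(A)$. Given $u,v\in\C^V$, use them on both
copies of $V$. By (\ref{eq:energy}), the values $\omega2^j\En(u)$ of all expanders
sum to at most $2H_A(u)$, and likewise for $v$. By the Cauchy--Schwarz inequality
their errors sum to at most $(\delta/2)\sqrt{H_A(u)H_A(v)}$. The rounding
contributes at most the same amount.
\end{proof}

\subsection{Eliminating states}

Call $F\subseteq V$ \emph{light} if $\sum_{y\in F\setminus\{x\}}|A(x,y)|\le|A(x,x)|/2$
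for all $x\in F$. To find a large light set, select each state with probability
$1/4$ and discard the selected states that violate the condition. By Markov's
inequality the expected size is at least $|V|/8$. A trial therefore gives
$|F|\ge|V|/16$ with probability at least $1/16$.

Let $F$ be light and $C=V\setminus F$. Write $A_{FF}=D(\Id-Q)$, where $D$ is the
diagonal of $A_{FF}$, so that $\|Q\|_\infty\le1/2$. Put
\[
\ell=\lceil\Lambda+1+\log_2(1/\delta)\rceil,\qquad
J=\sum_{j<\ell}Q^jD^{-1},\qquad Z=A_{CC}-A_{CF}JA_{FC}.
\]
Let $\widehat A$ be $A$ with the block $A_{FF}$ replaced by
$J^{-1}=A_{FF}(\Id-Q^\ell)^{-1}$. Then
\begin{equation}\label{eq:hat}
\|\widehat A-A\|\le\sigma(\widehat A-A)\le2^{1-\ell}\sigma(A)\le\delta .
\end{equation}
Hence $\widehat A\approx_\delta A$, and $Z$ is the exact Schur complement of
$\widehat A$ on $C$. We approximate $Z$ by a random decomposition of a flow into
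walks, as is done for a single state in \cite{CKK18}.

\begin{lemma}\label{le:schur}
Let $A$ be dominant with $m$ nonzero entries and let $C\neq\emptyset$. Then $H_Z$
is positive definite. With $\Ot(m)$ operations one can compute a dominant matrix
$S$ with $\sigma(S)\le\sigma(A)$ such that $S\approx_\delta Z$ with probability at
least $1-2^{-c_0\Lambda}$.
\end{lemma}

\begin{proof}
Multiply each row $x\in F$ by $|A(x,x)|/A(x,x)$. This preserves dominance,
$\sigma(A)$, $Q$ and $Z$. We may thus assume that $d_x:=A(x,x)$ is real and
positive for $x\in F$. Add a state $\bot$ and, for each $x\in F$, an edge to $\bot$
with mass $d_x-\row(x)$ and phase $1$. The masses leaving $x\in F$ now sum to
$d_x$. All vectors are extended by zero at $\bot$. By (\ref{eq:energy}),
\begin{equation}\label{eq:bot}
\sum_ew_e|\nabla_eu|^2\le2H_A(u)
\end{equation}
holds with the new edges included.

\emph{One sample.} We maintain walks $p$ with masses $w_p$. The phase $g_p$ of a
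walk is the product of the phases of its edges. Only the end points, the mass and
the phase are stored. Initially the walks are the edges from $C$ to $F$. In each
of $\ell$ rounds we do the following for every $x\in F$. Let $\mu$ be the total
mass of the walks that end in $x$ at the start of the round. Represent these walks
as consecutive arcs of a circle of length $\mu$. Partition the circle a second
time, into arcs of lengths $\mu w_e/d_x$ for the edges $e$ leaving $x$, and rotate
this partition by an independent uniform angle. Each walk is replaced by its
extensions by these edges, with the lengths of the overlaps as masses.

A round increases the number of walks by at most $m$, so a sample takes $\Ot(m)$
operations. Let $S'$ be obtained from $A_{CC}$ by subtracting $w_pg_p$ at position
$(x,y)$ for every final walk $p$ from $x\in C$ to $y\in C$. The extension of a
walk by $e$ receives, in expectation, the fraction $w_e/d_x$ of its mass.
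Expanding $J$ shows that $\Ex S'=Z$.

The total mass $\mu_j(x)$ at $x$ at the start of round $j$ is not random. By
induction on $k$, we have $\sum_{j\le k}\mu_j(x)\le\col(x)\le d_x$. Indeed, the
bound for $k$ says that every edge into $x$ has carried at most its own mass,
which gives the bound for $k+1$. So the \emph{load} of an edge $e$, the total mass
of the final walks through $e$ counted with multiplicity, is not random and is at
most $w_e$. Consequently the walks that leave or enter a state of $C$ have at most
the mass of its edges to or from $F$. Thus $S'$ is dominant and
$\sigma(S')\le\sigma(A)$. The final walks that still end in $F$ have total mass at
most $2^{-\ell}\sigma(A)\le1$.

\emph{Deviation of a sample.} Given $a,b\in\C^C$, extend them to $u,v\in\C^V$ such
that $\widehat Au$ and $\widehat Av$ vanish on $F$. By (\ref{eq:hat}),
\begin{equation}\label{eq:extension}
H_Z(a)=H_{\widehat A}(u)\ge H_A(u)/2,
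\end{equation}
and the same holds for $b$ and $v$. In particular $H_Z$ is positive definite.

Consider a final walk $p$ with states $x_0,\dots,x_k$ and edges
$e_0,\dots,e_{k-1}$, where $k\le\ell+1$. Put
$u_j=g_{e_0}\cdots g_{e_{j-1}}u(x_j)$ and define $v_j$ in the same way. Then
$|u_j-u_{j+1}|=|\nabla_{e_j}u|$, and telescoping gives
\[
g_p\overline{u(x_0)}v(x_k)=\overline{u(x_0)}v(x_0)
-\sum_{j<k}\overline{u(x_j)}\,\nabla_{e_j}v
-\sum_{j<k}\overline{(u_0-u_j)}(v_j-v_{j+1}).
\]
Multiply by $w_p$ and sum over all final walks. The first two terms on the right
give a number that depends only on the loads and is therefore not random. For one
walk, the third term has modulus at most
\[
(\ell+1)\Bigl(\sum_j|\nabla_{e_j}u|^2\Bigr)^{1/2}\Bigl(\sum_j|\nabla_{e_j}v|^2\Bigr)^{1/2}.
\]
By the bound on the loads and (\ref{eq:bot}), these terms contribute at most
$2(\ell+1)\sqrt{H_A(u)H_A(v)}$. The left side sums to $a^*(A_{CC}-S')b$ plus the
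contribution of the walks ending in $F$, which has modulus at most $\|u\|\|v\|$.

So $a^*S'b$ lies within $(2\ell+3)\sqrt{H_A(u)H_A(v)}$ of a number that is not
random, and so does its mean $a^*Zb$. With (\ref{eq:extension}) we obtain
\[
\|H_Z^{-1/2}(S'-Z)H_Z^{-1/2}\|\le8\ell+12
\]
for every outcome. Let $S$ be the average of $O(\ell^2\Lambda/\delta^2)$
independent samples. Averaging preserves dominance and the bound on $\sigma$, and
(F3) gives $S\approx_\delta Z$.
\end{proof}

\subsection{Solving dominant systems}

We alternate the two steps and use the result as a preconditioner. The idea of
measuring the error in the Hermitian parts of all levels at once is due to
\cite{CKK18}. We give a direct proof for complex matrices.

\begin{theorem}\label{th:dominant}
Let $A\in\C^{n\times n}$ be dominant with $m$ nonzero entries and let $b\in\C^n$.
A vector $x$ with $\|x-A^{-1}b\|\le\eps\|b\|$ can be computed with an expected
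number of $\Ot(m)$ operations, where $\Lambda=2+\log_2(n\sigma(A)/\eps)$.
\end{theorem}

\begin{proof}
Let $q_{\max}=1+\lceil16\ln n\rceil$ and $\delta=1/(20q_{\max})$. Start with
$A_0=Z_0=A$ on the full index set $V_0$. Given a dominant $A_i$ on $V_i$, find a
light set $F_i$ with $|F_i|\ge|V_i|/16$ by $O(\Lambda)$ trials. It defines $J_i$,
$\widehat A_i$ and the Schur complement $Z_{i+1}$ on $V_{i+1}=V_i\setminus F_i$.
These three matrices are never formed explicitly. If $V_{i+1}$ is not empty,
Lemma~\ref{le:schur} and Theorem~\ref{th:sparse} give dominant matrices
$S_{i+1}\approx_\delta Z_{i+1}$ and $A_{i+1}\approx_\delta S_{i+1}$.

We reach $V_q=\emptyset$ for some $q\le q_{\max}$. The value of $\sigma$ never
increases, and every $A_i$ with $i\ge1$ has $\Ot(n)$ nonzero entries, with an
exponent that does not depend on $i$. Hence the construction takes $\Ot(m)$
operations. It succeeds with probability at least $1/2$, which we assume for now.

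\emph{The preconditioner.} For $i<q$ put $\Delta_i=\widehat A_i-Z_i$ and
$H_i=H_{\widehat A_i}$, both extended by zeros to $V_0$. At most three
approximations lead from $Z_i$ to $\widehat A_i$, and
$3\delta(1-\delta)^{-3}\le4\delta\le1/(4q)$. Therefore
\begin{equation}\label{eq:delta}
|u^*\Delta_iv|\le\frac1{4q}\sqrt{H_i(u)H_i(v)} .
\end{equation}
Let $M=A+\sum_i\Delta_i$. Since $\Delta_i$ is supported on $V_i\times V_i$,
induction on $j$ shows that eliminating $F_0,\dots,F_{j-1}$ from $M$ leaves the
matrix
\begin{equation}\label{eq:level}
\widehat A_j+\sum_{k>j}\Delta_k .
\end{equation}
Its pivot block on $F_j$ is $J_j^{-1}$, and its blocks between $F_j$ and $V_{j+1}$
are those of $A_j$. So $M$ is invertible, and $M^{-1}$ can be applied by block
forward and backward substitution with $\Ot(m)$ operations.

\emph{Convergence.} Let $\Theta=\max_{i,j}\|H_j^{1/2}M^{-1}H_i^{1/2}\|$. Take
$j\le i$, a unit vector $z$, and $u=M^{-1}H_i^{1/2}z$. Then $H_k(u)\le\Theta^2$ for
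all $k$. The vector $H_i^{1/2}z$ vanishes outside $V_j$, so it equals the matrix
(\ref{eq:level}) applied to the restriction of $u$ to $V_j$. Multiplying by $u^*$,
taking real parts and using (\ref{eq:delta}), we get
\[
H_j(u)\le\sqrt{H_i(u)}+\frac1{4q}\sum_{k>j}H_k(u)\le\Theta+\frac{\Theta^2}4 .
\]
The same argument applies to $M^*$, with the same matrices $H_k$ and the same
$\Theta$, and after taking adjoints it covers the pairs with $j\ge i$. Hence
$\Theta^2\le\Theta+\Theta^2/4$, that is, $\Theta\le4/3$.

Define $\|u\|_H=\max_j\sqrt{H_j(u)}$. By (\ref{eq:delta}), we can write
$\Delta_iu=H_i^{1/2}z_i$ with $\|z_i\|\le\|u\|_H/(4q)$. It follows that
\[
\|(\Id-M^{-1}A)u\|_H=\Bigl\|\sum_iM^{-1}H_i^{1/2}z_i\Bigr\|_H\le\frac13\|u\|_H .
\]
Each iteration $x\leftarrow x+M^{-1}(b-Ax)$ thus divides the error in this norm by
at least three. We have $\|u\|^2/2\le\|u\|_H^2\le(\sigma(A)+1)\|u\|^2$, and
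$\|A^{-1}\|\le1$ by dominance. Starting from zero, $O(\Lambda)$ iterations achieve
$\|b-Ax\|\le\eps\|b\|$.

This last inequality can be tested, and it implies the required accuracy. We
restart if the test fails or if a run exceeds its bound on the number of
operations. The expected number of runs is at most two.
\end{proof}

\subsection{The closure}
\label{sec:scaling}

It remains to obtain dominance by columns. We use the scaling method of
\cite{CKP16,AJSS19}, applied to the matrix $|P|$ of the moduli of the entries of
$P$.

\begin{theorem}\label{th:closure}
Let $P\in\C^{n\times n}$ have at most $m$ nonzero entries, where $m\ge n\ge2$.
Suppose that $\|P\|_\infty\le1$ and that a bound
$\tau\ge\|\sum_{k\ge0}|P|^k\|_\infty$ is given. For $b\in\C^n$, a vector $x$ with
\[
\Bigl\|x-\sum_{k\ge0}P^kb\Bigr\|_\infty\le\eps\|b\|_\infty
\]
can be computed with an expected number of $m\log^{O(1)}(n\tau/\eps)$ operations.
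\end{theorem}

\begin{proof}
Let $k_0=\lceil\log_2(2\tau^2/\eps)\rceil$ and $P'=(1-2^{-k_0})P$. By the resolvent
identity,
\[
\|(\Id-P)^{-1}-(\Id-P')^{-1}\|_\infty\le2^{-k_0}\tau^2\le\eps/2 .
\]
It suffices to solve the system for $P'$ with error $\eps\|b\|_\infty/2$.

Increase the diagonal of $|P|$ to obtain a stochastic matrix $R$. For
$0\le k\le k_0$ put $L_k=\Id-(1-2^{-k})R$ and $y_k=\one^TL_k^{-1}$. The entries of
$y_k$ are at least one and sum to $n2^k$. Call a real row vector $y$
\emph{$k$-good} if $\|y-y_k\|_1\le1/4$. In that case $y\ge3/4$ and $yL_k\ge1/2$
entrywise. Hence the matrix
\begin{equation}\label{eq:scaled}
2^{k+1}\operatorname{diag}(y)(\Id-B)
\end{equation}
is dominant for every complex $B$ with $|B|\le(1-2^{-k})R$ entrywise. Its margins
in the rows are at least $2y$, and those in the columns are at least
$2^{k+1}yL_k$. Its value of $\sigma$ is $O(n4^k)$.

The vector $\one^T$ is $0$-good. Suppose that a $k$-good vector is known. The
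transpose of a dominant matrix is dominant, so Theorem~\ref{th:dominant} and
(\ref{eq:scaled}) allow us to multiply row vectors by $L_k^{-1}$ approximately. We
take real parts of the results. Starting from $y=0$, iterate
\[
y\leftarrow y+(\one^T-yL_{k+1})L_k^{-1}.
\]
An exact step multiplies $y-y_{k+1}$ by $2^{-k-1}RL_k^{-1}$, and thus at least
halves its $\ell_1$ norm. If each step is carried out with $\ell_1$ error at most
$1/16$, we obtain a $(k+1)$-good vector after $O(k+\log n)$ steps.

Finally we use a $k_0$-good vector and $B=P'$ in (\ref{eq:scaled}). There are
$\log^{O(1)}(n\tau/\eps)$ calls to Theorem~\ref{th:dominant}. In each of them,
$\sigma$ and the inverse of the required accuracy are polynomial in $n\tau/\eps$.
\end{proof}

If $\|P\|_\infty\le1-\beta$, we can take $\tau=1/\beta$. After each equation is
divided by its diagonal entry, the theorem therefore applies to every complex
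system with a nonzero diagonal and
$\sum_{y\ne x}|A(x,y)|\le(1-\beta)|A(x,x)|$ for all $x$.

\section{Model Checking Formulas with Cost Bounds}
\label{sec:checking}

We now return to an automaton with costs. Let the sets of states that satisfy
$\Phi_1$ and $\Phi_2$ be given, together with a step bound $t\ge1$. Complete
Fourier inversion would need one linear system for every possible value of the
costs. However, the Fourier coefficients of an interval have only a logarithmic
$\ell_1$ norm, so a small random set of frequencies is enough. Sampling of this
kind is used for distribution functions in a different setting by Lin and Tong
\cite{LiTo22}.

We count steps as an additional cost and write $\hat c(a)=(1,c(a))$ and
$\hat c(\pi)=(|\pi|,c(\pi))$. Let $\beta=\eps/(4t)$. Let $N=2^L$ be the least power
of two with $N>2tW$ and $N\ge\beta^{-1}\ln(4/\eps)$, and put
$\Gamma=(2L+2)^{d+1}$. For $k\in\Z_N^{d+1}$ let $\chi_k(z)=\xi^{k\cdot z}$, where
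$\xi$ is the standard primitive $N$th root of unity. Define
\[
P_k(x,y)=(1-\beta)\sum_aT(x,a,y)\chi_k(\hat c(a))
\]
if $x\models\Phi_1\wedge\neg\Phi_2$, and $P_k(x,y)=0$ otherwise. If $b$ is the
indicator vector of $\Phi_2$, then $\varphi_k=\sum_{j\ge0}P_k^jb$ satisfies
\begin{equation}\label{eq:transform}
\varphi_k(x)=\sum_{\pi\in\Pi_x}\pr(\pi)(1-\beta)^{|\pi|}\chi_k(\hat c(\pi)),
\qquad|\varphi_k(x)|\le1 .
\end{equation}

Let $\rho$ be the following distribution on $\Z_N^{d+1}$. Independently for each
coordinate, choose $j$ uniformly from $\{0,\dots,L\}$ and then a uniform integer
from $(-2^{j-1},2^{j-1}]$.

\paragraph{Computing the weights of an until formula.}
\begin{enumerate}
\item Draw $K=\lceil8\Gamma^2\eps^{-2}\ln(2nN^{2d+1}/\eta)\rceil$ independent
frequencies $k_1,\dots,k_K$ from $\rho$.
\item For each of them, use Theorem~\ref{th:closure} with $\tau=1/\beta$ to compute
a vector $\widetilde\varphi_{k_j}$ that differs from $\varphi_{k_j}$ by at most
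$\eps/(4\Gamma)$ in every entry.
\item To answer a query $(x,t',I)$ with $t'\le t$, intersect $I$ with
$[-tW,tW]^d$. Let $h$ be the indicator function of the image of the integer points
of $[0,t']\times I$ in $\Z_N^{d+1}$, and let
$\hat h(k)=N^{-d-1}\sum_zh(z)\overline{\chi_k(z)}$. Return
\[
\frac1K\sum_{j=1}^K\re\frac{\hat h(k_j)\,\widetilde\varphi_{k_j}(x)}{\rho(k_j)} .
\]
\end{enumerate}

\begin{theorem}\label{th:until}
Let $d$ be fixed and $\Lambda=\log_2(ntW/(\eps\eta))$. Steps 1 and 2 take an
expected number of $\Ot(m/\eps^2)$ operations, and a query takes $\Ot(1/\eps^2)$
operations. With probability at least $1-\eta$, the answer differs from
$w(x,t',I)$ by at most $\eps$, simultaneously for all states $x$, all $t'\le t$
and all boxes $I$.
\end{theorem}

\begin{proof}
We have $L=O(\Lambda)$. The coefficient $\hat h(k)$ is a product of $d+1$ geometric
sums, which can be evaluated in closed form. The bounds on the effort follow.

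A path of length at most $t$ has its cost in $[-tW,tW]^d$, and reduction modulo
$N$ is injective there. For $|\pi|<N$ we therefore have $h(\hat c(\pi))=1$ exactly
if $|\pi|\le t'$ and $c(\pi)\in I$. By (\ref{eq:transform}) and Fourier inversion,
\begin{equation}\label{eq:inversion}
\sum_k\hat h(k)\varphi_k(x)=\sum_{\pi\in\Pi_x}\pr(\pi)(1-\beta)^{|\pi|}h(\hat c(\pi)).
\end{equation}
Compared with $w(x,t',I)$, the factor $(1-\beta)^{|\pi|}$ removes at most
$\beta t=\eps/4$, and the paths of length at least $N$ add at most
$(1-\beta)^N\le\eps/4$. So (\ref{eq:inversion}) is within $\eps/4$ of $w(x,t',I)$.

Represent a coordinate of $k$ by an integer $r\in(-N/2,N/2]$. The corresponding
factor of $\hat h(k)$ has modulus at most $1/\max(1,2|r|)$. The corresponding
factor of $\rho(k)$ is at least $1/((L+1)\max(1,4|r|))$. Hence
$|\hat h(k)|/\rho(k)\le\Gamma$.

The variables $\re(\hat h(k_j)\varphi_{k_j}(x))/\rho(k_j)$ are thus independent,
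lie in $[-\Gamma,\Gamma]$ and have mean (\ref{eq:inversion}). By Hoeffding's
inequality, their average deviates by more than $\eps/2$ with probability at most
$2\exp(-K\eps^2/(8\Gamma^2))\le\eta/(nN^{2d+1})$. There are at most $nN^{2d+1}$
pairs of a state and a nonzero function $h$, so a union bound covers all queries.
Replacing $\varphi$ by $\widetilde\varphi$ changes each answer by at most $\eps/4$.
\end{proof}

\begin{theorem}
Let $d$ be fixed, and let $\Phi$ have $r$ subformulas and step bounds at most $t$,
where $1\le t<\infty$. An $\eps$-labeling for $\Phi$ can be computed with
probability at least $1-\eta$, using an expected number of
$rm\eps^{-2}\log^{O(1)}(rntW/(\eps\eta))$ operations.
\end{theorem}

\begin{proof}
Process the subformulas from the inside out. The Boolean operators and
$[a]_{\bowtie p}$ are evaluated exactly with $O(m)$ operations. For an until
subformula, apply Theorem~\ref{th:until} to the sets already computed, with fresh
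random choices and failure probability $\eta/r$, and make one query for each
state.
\end{proof}

\section{Examples of automata with specific costs}
\label{sec:examples}

\subsection{Budgets and durations}

Suppose that one cost component is at least $1$ on every transition, and that $I$
bounds this component by $B$. The component may be a price or an integer duration.
Every path that counts has at most $B$ steps. A formula without a step bound is
therefore covered by $t=B$, and the effort is $m\eps^{-2}$ up to factors that are
polylogarithmic in $B$ and the other parameters. The same computation serves all
smaller budgets. In particular, a budget that reaches a prescribed probability, up
to an error $\eps$ in that probability, can be found by binary search over
queries.

\subsection{Rewards in continuous time}

Consider a continuous time Markov chain with $n$ states, size $m$ and exit rates
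$q_x\le q$, where $q\ge1$. In state $x$, reward accumulates at the rate
$r(x)\in\{-W,\dots,W\}^d$. Let $\vartheta$ be the first time at which $\Phi_2$
holds, provided that $\Phi_1$ holds until then, and $\vartheta=\infty$ otherwise.
Let $Y$ be the reward accumulated up to $\vartheta$. For one nonnegative reward
and an upper bound on it, the probability of $\vartheta\le t$ and $Y\in I$ is the
probability of the time- and reward-bounded until formula of CSRL \cite{BHHK00}.

\begin{theorem}
Let $d$ be fixed, $t\ge1$ and $\Lambda=\log_2(nqtW/(\eps\eta))$. After an expected
number of $\Ot(m/\eps^2)$ operations, queries for
$\Pr_x[\vartheta\le t',\,Y\in I]$ can be answered with $\Ot(1/\eps^2)$ operations
each. With probability at least $1-\eta$, the error is at most $\eps$ for all
states $x$, all real $t'\in[0,t]$ and all real boxes $I$.
\end{theorem}

\begin{proof}
Let $j_0=\lceil4qt/\eps\rceil$ and $\omega=\eps/(8(2d+1)qj_0W)$. Round every holding
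time up to a multiple of $\omega$. In units of $\omega$, the rounded process is a
probabilistic automaton with costs, of size $O(m)$. It stays in $x$ with
probability $e^{-q_x\omega}$, moves as the jump chain otherwise, and pays $r(x)$
for each step from $x$. We apply Theorem~\ref{th:until} with accuracy $\eps/2$ and
step bound $\lceil t/\omega\rceil$, and use the query
$(x,\lfloor t'/\omega\rfloor,I/\omega)$. It remains to show that the original
event and the rounded event differ with probability at most $\eps/2$.

Both events imply $\vartheta\le t$. The probability of more than $j_0$ jumps up to
time $t$ is at most $qt/j_0\le\eps/4$. If $x\models\Phi_2$, the events agree.
Otherwise, condition on a successful jump sequence with at most $j_0$ jumps.
Rounding changes $\vartheta$ and each coordinate of $Y$ by at most $j_0W\omega$.
The holding times are independent and exponential with rates at most $q$, so
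$\vartheta$ has a density bounded by $q$. The same holds for a coordinate of $Y$
if its rate is nonzero in some state visited before $\vartheta$, because that rate
has modulus at least one. The other coordinates are zero in both processes. The
events can differ only if a variable with such a density is within $j_0W\omega$ of
one of the at most $2d+1$ end points in question. This has probability at most
$2(2d+1)qj_0W\omega=\eps/4$.
\end{proof}

\subsection{Subset sums}

The last example shows why the accuracy enters Theorems~\ref{th:closure}
and~\ref{th:until} so differently. It is the usual counting reduction, as in
\cite{HaKi15}. Take states $0,\dots,k$ and two transitions from $j-1$ to $j$, each
with probability $1/2$, and with costs $0$ and $a_j$. The probability of reaching
$k$ from $0$ with cost exactly $B$ is $2^{-k}$ times the number of subsets of
$a_1,\dots,a_k$ that sum to $B$. An error of $2^{-k-2}$ determines this number.
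An algorithm for the problem of Theorem~\ref{th:until} whose running time is
polynomial in the input length and in $\log(1/\eps)$ would therefore solve a
\#P-hard problem in polynomial time.

\section{Conclusions}

For complex weights whose moduli are substochastic, the closure of a weighted
automaton can be applied to a vector with a nearly linear number of operations,
with polylogarithmic dependence on the accuracy and the absorption time. As a
consequence, until formulas with finite step bounds and a fixed number of cost
bounds can be evaluated at all states, to a fixed additive error, with an effort
that is nearly linear in the size of the model and polylogarithmic in the costs
and the bounds.

We have counted exact arithmetic operations and have not analyzed rounding errors.
The powers of the logarithms are large, so we make no claim about practical
running times. Two questions remain open in this work. One is whether
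Lemma~\ref{le:piece} extends to unitary matrices in place of phases, which would
be a step towards costs in noncommutative groups. The other is whether any
comparable bound holds for models with nondeterministic choice.

\end{document}
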